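# Image reconstruction from unregistered channels: minimax rates under unknown shifts and rotations

Claude

*Autonomous unpublished manuscript*

**Abstract**

A planar domain with a $\beta$-Hölder boundary is observed in $N$ channels in Gaussian white noise of unit intensity. Each channel has its own unknown image and background levels and its own unknown position of the domain. No channel is informative enough to be aligned with the others. At a fixed average contrast, we prove that the minimax Hausdorff risk has the order $(\log N/N)^{\beta/(2\beta+3)}$ under unknown shifts ($\beta>1$). Under unknown shifts and rotations it has the order $(\log N/N)^{\beta/(2\beta+5)}$ ($\beta>2$, rotationally asymmetric domains). The positions are arbitrary, and no condition is placed on the Fourier transform of the image. For convex domains under shifts ($\beta\ge2$), we also find the rate at vanishing contrast, down to the threshold of consistency.

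*Key words and phrases:* boundary estimation, multi-channel model, image registration, multi-reference alignment, minimax rates.

*AMS subject classification:* Primary 62G05, Secondary 62G20, 62H35.

## 1 Introduction

A standard model of image reconstruction is
$$\dot Y(x)=f(x)+\varepsilon\dot W(x),\qquad x\in K=[0,1]^2,$$
where $\dot W$ is Gaussian white noise and $f$ takes one value on an unknown domain $G$ and another value off it. A boundary of Hölder smoothness $\beta$ can be recovered at a point with the rate $\varepsilon^{2\beta/(\beta+1)}$. In the Hausdorff distance the rate has an extra logarithmic factor [13].

Holdai and Korostelev [10], following the change-point study [12], replaced small noise by repetition. They observe $N$ snapshots of $G$ with $\varepsilon=1$. The $j$-th snapshot has two unknown levels, whose difference $\Delta\theta_j$ cannot be estimated consistently. Put $\|\Delta\theta\|^2=\sum_j\Delta\theta_j^2$. For $\sqrt N\ll\|\Delta\theta\|^2\ll N$ they obtain the classical pointwise rate with $\varepsilon^2$ replaced by $N/\|\Delta\theta\|^4$. These nuisance parameters therefore change the effective noise level, but not the exponent.

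In that model all snapshots are perfectly registered. However, a snapshot that is too noisy to reveal its two levels is also too noisy to be registered. This is the usual situation in single-particle electron microscopy [18]. We add the position of the domain to the nuisance parameters and find that the exponent itself changes. For $\|\Delta\theta\|^2\asymp N$ the results are as follows.

| Unknown in each channel | Minimax Hausdorff risk |
|---|---|
| nothing (classical) | $(\log N/N)^{\beta/(\beta+1)}$ |
| levels and shift | $(\log N/N)^{\beta/(2\beta+3)}$ |
| levels, shift and rotation | $(\log N/N)^{\beta/(2\beta+5)}$ |

It is not evident that any polynomial rate is possible. Averaging the channels convolves the image with the law of the shifts. For Besov classes of curves and a known law, Bigot and Gadat [7] showed that the minimax rate is indeed the deconvolution rate, which deteriorates as the law becomes smoother. Our rates hold for all positions, because one part of an edge can serve as a reference for another part.

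Estimation from randomly moved copies of a signal is called multi-reference alignment. Sharp rates are known for finite-dimensional signals under cyclic shifts [5, 16], and for band-limited signals of growing dimension whose Fourier coefficients are bounded from below [8]. Two recent lines of work are closest to ours.

- For compactly supported functions under translations, upper bounds are proved in [2] and, in a related model, in [15]. They concern continuous signals with conditions on the Fourier transform, and do not cover indicator functions.
- For rigid motions, Balanov, Bendory and Edidin [4] bound the sample complexity for a finite-dimensional space of signals as the noise level grows.

The related problem of recovering a convex body from its covariogram has uniqueness and consistency theorems [3, 6]. We know of no earlier minimax rate for a boundary observed in unknown positions, nor for any infinite-dimensional class observed under unknown planar rigid motions at a fixed noise level.

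Several of our tools are borrowed. The background is removed by means of an empty strip, as in [10]. Complex moment invariants are classical [9]. Extra variables of a correlation function are used in [4] to pin down the translation, and Lemma 3.4 is in the same spirit. That second moments suffice for non-uniform shifts was found in [1], and the connection with Kotlarski's identity [14] was made in [2]. The expansion of a divergence in moment tensors follows [5]. The new ingredients are the boundary probes (3.2), the stability inequality (3.5), and the cancellation in Lemma 4.1.

## 2 Multi-channel model with unknown positions

Let $\mathbb G$ be the group of translations of the plane or the group of its orientation-preserving rigid motions. Let $k=\dim\mathbb G$, so that $k=2$ or $k=3$. We observe
$$\dot Y_j(x)=\theta_j'\,\mathbf 1(x\in g_jG)+\theta_j''\,\mathbf 1(x\notin g_jG)+\dot W_j(x),\qquad x\in K,\quad j=1,\dots,N,\tag{2.1}$$
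with independent standard Wiener sheets $W_j$. The motions $g_j\in\mathbb G$ are unknown and non-random. We require only that $g_jG\subset K_0=[t_0,1-t_0]^2$ for a fixed $t_0\in(0,1/4]$.

Let $d_H(G,G')$ be the Hausdorff distance between $\partial G$ and $\partial G'$. The domain is defined only up to a motion, so the loss is
$$d(G,G')=\min_{g\in\mathbb G}d_H(G,gG').$$
The norm of $C^\beta$ controls the derivatives up to the order $\lceil\beta\rceil-1$, and the Hölder seminorm of the last one with exponent $\beta-\lceil\beta\rceil+1$. We take it to be rotation invariant.

**Definition 2.1.** *Let $\beta>1$ and $L,a>0$. The class $\Sigma_2$ consists of the non-empty sets $G=\{\varphi\ge0\}$ of diameter at most $1/4$, with connected boundary, such that*
$$\|\varphi\|_{C^\beta(\mathbb R^2)}\le L,\qquad |\varphi|+|\nabla\varphi|\ge 1/L .$$
*The class $\Sigma_3$ consists of those $G\in\Sigma_2$ for which $d_H(gG,G)\ge a|\vartheta|$ for every rigid motion $g$ with rotation angle $\vartheta\in[-\pi,\pi]$.*

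We use $\Sigma_k$ with the group of dimension $k$. Remark 4.2 shows that the asymmetry condition in $\Sigma_3$ cannot be dropped.

The Arzelà–Ascoli theorem and the implicit function theorem give the following facts.

- The class $\Sigma_k$ is compact for $d$. Areas are bounded from below and perimeters from above.
- Fix $G_*\in\Sigma_k$ and $z\in\partial G_*$, and let $(u,v)$ be the tangent and normal coordinates at $z$. In a fixed square around $z$, every $G\in\Sigma_k$ close to $G_*$ is a boundary fragment $\{v\le\tau(u)\}$.
- These functions $\tau$ are bounded in $C^\beta$ and converge in $C^1$ as $d_H(G,G_*)\to0$. For two such domains, $\sup|\tau_G-\tau_{G'}|$ and $|G\triangle G'|$ are at most $Cd_H(G,G')$.

We write $\nu(\cdot)$ for the outer unit normal.

Put $\Delta\theta_j=\theta_j'-\theta_j''$. Fix $b>0$ and a sequence $\varepsilon_N\to0$ with $\varepsilon_N\sqrt N\ge b^{-2}$. The levels belong to
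$$\Theta(\varepsilon_N)=\Big\{\theta:\ \max_j|\Delta\theta_j|\le b,\ \ \|\Delta\theta\|^2\ge\sqrt N/\varepsilon_N\Big\}.$$
Thus $\varepsilon_N$ is the effective noise level of [10]. We say that the contrast is *fixed* if $\varepsilon_N\sqrt N$ is bounded, that is, if $\|\Delta\theta\|^2\asymp N$. Define
$$\ell_N=\log(1/\varepsilon_N),\qquad \delta_N=(\varepsilon_N^2\ell_N)^{1/(2\beta+2k-1)},\qquad R_N(\Sigma)=\inf_{\hat G}\sup\mathbb E\,d(\hat G,G).$$
The supremum is over $G\in\Sigma$, $\theta\in\Theta(\varepsilon_N)$ and all admissible $g_1,\dots,g_N$.

Section 3 gives upper bounds of the order $\delta_N^\beta$, and Section 4 gives the matching lower bound. The lemmas are proved in the Appendix. The letters $c,C$ denote positive constants that do not depend on $N$ or on the bandwidth $\delta$.

## 3 Estimation of the boundary

**Motivation.** Suppose that only shifts are present. The covariogram $t\mapsto|G\cap(G-t)|$ is unaffected by them, and second moments of the data estimate it with noise of level $\varepsilon_N$. Its gradient is determined by the points where $\partial G$ and $\partial G-t$ cross. If $p\in\partial G$ and $t$ runs along the curve $\partial G-p$, one crossing stays at $p$. So $p$ can be read from a derivative across this curve, with variance $\varepsilon_N^2\delta^{-3}$ at bandwidth $\delta$.

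With rotations, pairs of points are replaced by triangles, two of whose vertices slide along the boundary. This takes a second derivative, with variance $\varepsilon_N^2\delta^{-5}$. Balancing either variance against $\delta^{2\beta}$ gives $\delta_N$.

The difficulty is that the reference arcs are themselves unknown. We show that their errors enter only through smooth functionals of $G$, and that finitely many moments control those functionals.

**Estimable averages.** Let $m$ be even and $h\in L^2(K_0^m)$, with norm $\|h\|$. Let $e_0$ be the uniform density on $K\setminus K_0$. Obtain $h^\circ$ from $h$ by applying the map $\psi\mapsto\psi-e_0\int\psi$ in each variable. Let $I_j(h)$ be the $m$-fold Wiener–Itô integral of $h^\circ$ with respect to $Y_j$. For a set $J$ of channels, put
$$\lambda_J=\sum_{j\in J}\Delta\theta_j^m,\qquad \hat h=\frac{\sum_{j\in J}I_j(h)}{\sum_{j\in J}I_j(1)},\qquad \langle h\rangle=\sum_{j\in J}\frac{\Delta\theta_j^m}{\lambda_J}\,\frac1{|G|^m}\int_{(g_jG)^m}h .$$

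**Lemma 3.1.** *Let $\lambda_J\ge t\sqrt N/\varepsilon_N$ with $t\ge\ell_N^{-2}$. For large $N$, with probability at least $1-2\varepsilon_N^4$,*
$$|\hat h-\langle h\rangle|\le Ct^{-1}\varepsilon_N\sqrt{\ell_N}\,\|h\| .$$

A kernel $h$ on $(\mathbb R^2)^m$ is *invariant* if it is unchanged when the same $g\in\mathbb G$ is applied to all its arguments. Then $\langle h\rangle$ equals $\langle h\rangle_G=|G|^{-m}\int_{G^m}h$, which contains no nuisance parameter. Dummy variables do not change $\langle h\rangle_G$, so we may give all our invariant kernels the same even $m$. Complex kernels are split into real and imaginary parts.

**Low frequencies.** Identify $\mathbb R^2$ with $\mathbb C$. If $G$ has centroid $x_G$, put
$$\mu_{rs}(G)=\frac1{|G|}\int_G(x-x_G)^r\,\overline{(x-x_G)}^{\,s}dx .$$
This is $\langle h\rangle_G$ for $h=\prod_{i=1}^r(x_0-x_i)\prod_{i=r+1}^{r+s}\overline{(x_0-x_i)}$. A rotation by $\vartheta$ multiplies $\mu_{rs}$ by $e^{i(r-s)\vartheta}$, and we call $r-s$ its weight. Every product of moments is therefore the average of a translation invariant polynomial kernel. That kernel is rotation invariant if the total weight is zero.

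Fix $G_*\in\Sigma_k$. For $k=3$, the weights of the non-zero moments of $G_*$ generate $\mathbb Z$. Otherwise a non-trivial rotation would preserve all moments, and hence $G_*$. The set of these weights is symmetric, so some product $\zeta$ of moments has weight one and $\zeta(G_*)\ne0$.

Call $G$ *standard* if $x_G=0$ and, when $k=3$, also $\zeta(G)>0$. We move $G_*$ to the standard position. In Lemmas 3.2–3.6 all domains belong to $\Sigma_k$. The constants, and the meaning of "close", may depend on $G_*$ and on the choices already fixed.

For standard $G,G'$ close to $G_*$, put $\eta=d_H(G,G')$. A quantity is *negligible* if for every $\gamma>0$ its absolute value is at most
$$\gamma\eta+C_\gamma\max_{h\in\mathcal P_\gamma}|\langle h\rangle_G-\langle h\rangle_{G'}| .\tag{3.1}$$
Here $\mathcal P_\gamma$ is a finite set of invariant polynomial kernels, and neither $\mathcal P_\gamma$ nor $C_\gamma$ depends on $G$, $G'$ or on the variables $G_0,p,\delta$ introduced below.

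**Lemma 3.2.** *(a) Averages of invariant polynomial kernels determine a domain in $\Sigma_k$ up to $\mathbb G$.*

*(b) If $G,G'$ are standard and close to $G_*$ in the distance $d$, then $d_H(G,G')\le Cd(G,G')$.*

*(c) For any bounded equicontinuous family $\mathcal E$ of functions on the unit disk, $\sup_{\psi\in\mathcal E}|\int_{G'}\psi-\int_G\psi|$ is negligible. In particular, so is $|G'|-|G|$.*

**Boundary probes.** Let $\beta>k-1$ and $\beta_0=\min(1,\beta-k+1)$. The domain $G_0$ below plays the role of a pilot estimate.

**Lemma 3.3.** *For $z_0\in\partial G_*$ there are points $z_1,\dots,z_{k-1}\in\partial G_*$ and coordinate squares $B_i$ centered at $z_i$ with the following property. For $G_0$ close to $G_*$ and $p\in\partial G_0$ close to $z_0$, there is a function $F$ on $B=B_0\times\dots\times B_{k-1}$, bounded in $C^\beta$, such that:*

*(i) $F(gx)=F(x)$ for $g$ near the identity, and $F(p,x_1,\dots,x_{k-1})=0$ if $x_1,\dots,x_{k-1}\in\partial G_0$.*

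*(ii) There are vector fields $V_i$, differentiating in the variable $x_i$, with $V_iF=1$. The field $V_0$ is bounded in $C^{1+\beta_0}$. For $i\ge1$, $V_i$ is a fixed smooth field, and $|V_i\cdot\nu(x_i)|\ge c$ on the boundary of any domain close to $G_*$.*

*(iii) If $\tau$ is the boundary function at $z_0$ of a domain close to $G_*$, then*
$$c\le\Big|\frac d{du}F\big((u,\tau(u)+v),x_1,\dots,x_{k-1}\big)\Big|\le C .$$

*All this also holds on the concentric squares of twice the size.*

**Lemma 3.4.** *For any neighborhood $\mathcal O$ of the identity in $\mathbb G$ there are $\psi_1,\dots,\psi_q\in C_c^\infty(\mathbb R^2)$ such that, for all $G$ close to $G_*$, the function*
$$w_G(g)=\prod_{l=1}^q\int_{gG}\psi_l$$
*is non-negative, vanishes outside $\mathcal O$, and is at least $c$ on a fixed neighborhood of the identity.*

Let $\kappa$ be a smooth probability density supported in $[-1,1]$, and put $\kappa_\delta=\delta^{-1}\kappa(\cdot/\delta)$. Take a non-negative $\chi\in C_c^\infty(B)$ that is positive at $z=(z_0,\dots,z_{k-1})$. Choose $\mathcal O$ so small that (i) holds on it and the sets $g^{-1}\operatorname{supp}\chi$, $g\in\mathcal O$, stay in a compact subset of $B$. The *probe at $p$* is the kernel
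$$h_p(x,y)=\int_{\mathbb G}\chi(gx)\,\kappa_\delta^{(k-1)}\big(F(gx)\big)\prod_{l=1}^q\psi_l(gy_l)\,dg ,\tag{3.2}$$
where $dg$ is the Haar measure. It is invariant. Only a fixed compact set of $g$ contributes on $K_0^{k+q}$, so Minkowski's inequality gives
$$\|h_p\|\le C\delta^{1/2-k}.\tag{3.3}$$
Put
$$\Lambda(\rho,G)=\int_{G^k}\rho\,\kappa_\delta^{(k-1)}(F),\qquad \rho_G(x)=\int w_G(g)\chi(gx)\,dg .$$
By (i),
$$|G|^{k+q}\langle h_p\rangle_G=\Lambda(\rho_G,G).\tag{3.4}$$
The functions $\rho_G$ are non-negative, bounded in $C^4$, supported in a fixed compact subset of $B$, and at least $c$ on a fixed neighborhood of $z$. Call such weights *admissible*.

**Lemma 3.5.** *(a) For $\rho\in C_c^\infty(B)$ and $G$ close to $G_*$, we have $|\Lambda(\rho,G)|\le C\|\rho\|_{C^3}$.*

*(b) Let $\rho$ be admissible, $\delta$ small, and $p$ close to $z_0$. Let $G,G'$ be standard and within $C\delta$ of $G_0$ in the distance $d_H$. Suppose that $\eta=d_H(G,G')$ is attained at a point within $C\delta$ of $p$. If $\eta\ge C_1\delta^\beta$ with $C_1$ large enough, then*
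$$c\eta\le|\Lambda(\rho,G')-\Lambda(\rho,G)|+\text{a negligible term}.$$

**Theorem 3.1.** *Let $k\in\{2,3\}$ and $\beta>k-1$, and let the contrast be fixed. Then for large $N$,*
$$R_N(\Sigma_k)\le C\Big(\frac{\log N}{N}\Big)^{\beta/(2\beta+2k-1)} .$$

*Proof. Step 1: stability.* We claim that there are $\delta_0>0$ and $m$ with the following property. For every $G_0\in\Sigma_k$ and $\delta\le\delta_0$ there is a set $\mathcal H(G_0,\delta)$ of at most $C/\delta$ invariant kernels in $m$ variables, all satisfying (3.3), such that
$$d(G,G')\le C\delta^\beta+C\max_{h\in\mathcal H(G_0,\delta)}|\langle h\rangle_G-\langle h\rangle_{G'}|\tag{3.5}$$
whenever $G,G'\in\Sigma_k$ and $d(G,G_0),\,d(G',G_0)\le\delta$.

By compactness it suffices to treat $G_0$ in a neighborhood of a fixed $G_*$. Put $G_0,G,G'$ in the standard position. By Lemma 3.2(b) they are close to $G_*$ and within $C\delta$ of each other in $d_H$. Cover $\partial G_*$ by finitely many neighborhoods of points $z_0$ in which Lemma 3.5 applies. Include in $\mathcal H$ a probe $h_p$ for each $p$ in a $\delta$-net of $\partial G_0$.

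If $\eta<C_1\delta^\beta$, then (3.5) holds. Otherwise Lemma 3.5(b) applies to some $p$ in the net, with $\rho=\rho_G$. By Lemma 3.5(a),
$$|\Lambda(\rho_{G'}-\rho_G,G')|\le C\sup_g|w_{G'}(g)-w_G(g)| .$$
This is negligible by Lemma 3.2(c), because the functions $\psi_l\circ g$ are equicontinuous. Moreover, $\langle h_p\rangle_G$ is bounded and $|G'|-|G|$ is negligible. So (3.4) gives
$$c\eta\le C|\langle h_p\rangle_{G'}-\langle h_p\rangle_G|+\text{a negligible term}.$$
Take $\gamma=c/2$ in (3.1) and add $\mathcal P_\gamma$ to $\mathcal H$. This proves (3.5).

*Step 2: the estimator.* Let $n$ be the largest integer with $2^{n-1}\delta_N\le\delta_0$, so that $n\le C\ell_N$. Put $\delta^{(i)}=2^{n-i}\delta_N$. Assign the channels independently at random to groups $J_0,\dots,J_n$. Use probability $1/2$ for $J_n$ and $1/(2n)$ for each other group. Stage $i$ uses the statistics $\hat h$ of the group $J_i$.

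By Lemma 3.2(a) and compactness, there is a finite set $\mathcal H_0$ of invariant polynomial kernels with $\max_{\mathcal H_0}|\langle h\rangle_G-\langle h\rangle_{G'}|\ge c$ whenever $d(G,G')\ge\delta_0/2$. Let $\hat G_0$ minimize $\max_{\mathcal H_0}|\hat h-\langle h\rangle_{G'}|$ over $\Sigma_k$. For $i=1,\dots,n$, let $\hat G_i$ minimize
$$\max_{h\in\mathcal H(\hat G_{i-1},\delta^{(i)})}|\hat h-\langle h\rangle_{G'}|\quad\text{over}\quad\{G'\in\Sigma_k:\ d(G',\hat G_{i-1})\le\delta^{(i)}\}.$$
Each minimum is taken to within $\varepsilon_N$ over a countable dense subset, which makes the procedure measurable. The estimator is $\hat G_n$.

*Step 3: the risk.* At a fixed contrast,
$$\sum_j\Delta\theta_j^m\ge N\big(\|\Delta\theta\|^2/N\big)^{m/2}\ge c\sqrt N/\varepsilon_N .\tag{3.6}$$
The summands are bounded. By Chernoff's inequality, each group receives at least half of its expected share of this sum, outside an event of probability $o(\varepsilon_N)$. So Lemma 3.1 applies with $t=c$ at the last stage and with $t=c/n$ at the others. We apply it conditionally on the assignment and the earlier stages. There are $O(1/\delta_N)$ kernels in all, so all the bounds hold with probability $1-o(\varepsilon_N)$.

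On this event $d(\hat G_0,G)\le\delta_0/2\le\delta^{(1)}$. Suppose that $d(\hat G_{i-1},G)\le\delta^{(i)}$. Since $\varepsilon_N\sqrt{\ell_N}\,\delta_N^{1/2-k}=\delta_N^\beta$, inequalities (3.3) and (3.5) give
$$d(\hat G_i,G)\le C(\delta^{(i)})^\beta+Ct^{-1}\delta_N^\beta .$$
For $i<n$ this is at most $\delta^{(i)}/2=\delta^{(i+1)}$ if $\delta_0$ is small and $N$ is large, because $\beta>1$. For $i=n$ it is at most $C\delta_N^\beta$. The loss is bounded and $\varepsilon_N\le\delta_N^\beta$, so the exceptional event does not affect the rate. □

**Weak contrast.** The assumption of fixed contrast was used only in (3.6), and for $m=2$ that bound always holds. For convex domains under shifts, kernels in two variables are enough. The functions $\psi_l$ are then replaced by polynomial weights.

For $k=2$ the function of Lemma 3.3 has the form $F=\Phi(p+x_1-x_0)$; see its proof. Let $\chi_0$ be a smooth cutoff equal to one near $z_1-z_0$, and put
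$$h_p^*(x_0,x_1)=\chi_0(x_1-x_0)\,\kappa_\delta'\big(\Phi(p+x_1-x_0)\big).$$

**Lemma 3.6.** *Let $k=2$, let $G_*$ be convex, and let the support of $\chi_0$ be small enough. For $G,G'$ close to $G_*$ and any $C^1$ function $Q$ on the product of two unit disks,*
$$\Big|\int_{G^2}Qh_p^*\Big|\le C\|Q\|_{C^1},\qquad\Big|\int_{G'^2}Qh_p^*-\int_{G^2}Qh_p^*\Big|\le C\|Q\|_{C^1}\,\eta .$$

**Theorem 3.2.** *Let $k=2$ and $\beta>1$, and let $\Sigma_2^{\rm conv}$ be the set of convex domains in $\Sigma_2$. For every sequence $\varepsilon_N$ as in Section 2 and large $N$,*
$$R_N(\Sigma_2^{\rm conv})\le C\big(\varepsilon_N^2\log(1/\varepsilon_N)\big)^{\beta/(2\beta+3)} .$$

*Proof.* Center $G$ and write $g_jG=G+s_j$. For $m=2$,
$$\langle h\rangle=\langle h\rangle_{G,\pi}:=\mathbb E\,h(Z_0,Z_1),\qquad Z_i=S+U_i .$$
Here $S,U_0,U_1$ are independent, the $U_i$ are uniform on $G$, and $S$ has the law $\pi$ on $K_0$ with mass $\Delta\theta_j^2/\lambda_J$ at $s_j$.

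Let $\mathcal H(G_0,\delta)$ consist of the monomials in $(x_0,x_1)$ up to a fixed degree, chosen below, and their products with the kernels $h_p^*$, for $p$ in a $\delta$-net of $\partial G_0$. They satisfy (3.3). For two pairs $(G,\pi)$ and $(G',\pi')$, let $D$ be the largest difference of their averages over this family. We show that $d(G,G')\le C\delta^\beta+CD$.

A joint cumulant that involves both $Z_0$ and $Z_1$ equals the corresponding cumulant of $S$, and $\mathbb ES=\mathbb EZ_0$. The cumulants of $U_0$ are those of $Z_0$ minus those of $S$. Hence the moments of $S$ and $U_0$ are polynomials in the moments of $(Z_0,Z_1)$. This is the moment form of Kotlarski's identity. In particular, every negligible term is at most $\gamma\eta+C_\gamma D$ when the degree is large enough.

Next, $h_p^*(Z_0,Z_1)=h_p^*(U_0,U_1)$. Let $P$ be a fixed polynomial. By induction on its degree, $\mathbb E(Ph_p^*)(U_0,U_1)$ is a linear combination of averages of monomials times $h_p^*$ at $(Z_0,Z_1)$. The coefficients are polynomials in the moments of $S$. These averages are bounded by Lemma 3.6. Therefore
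$$\Big|\int_{G'^2}Ph_p^*-\int_{G^2}Ph_p^*\Big|\le C_PD+C_P\big||G'|-|G|\big| .$$

Fix an admissible weight $\rho$ supported where $\chi_0(x_1-x_0)=1$, so that $\Lambda(\rho,G)=\int_{G^2}\rho h_p^*$. If $\eta\ge C_1\delta^\beta$, then Lemma 3.5(b) and Lemma 3.6 with $Q=\rho-P$ give
$$c\eta\le C\|\rho-P\|_{C^1}\eta+C_PD+\text{a negligible term}.$$
Choose $P$ with $C\|\rho-P\|_{C^1}\le c/4$, then $\gamma=c/4$, and then the degree. This gives $\eta\le CD$.

Steps 2 and 3 of the preceding proof now apply with $m=2$. The set $\mathcal H_0$ consists of monomials, and each minimization is over pairs $(G',\pi')$. □

## 4 Lower bound

**Theorem 4.1.** *Let $k\in\{2,3\}$ and $\beta>k-1$. Let $L$ be large enough and $a$ small enough. For every sequence $\varepsilon_N$ as in Section 2 and large $N$,*
$$R_N(\Sigma_k)\ge c\big(\varepsilon_N^2\log(1/\varepsilon_N)\big)^{\beta/(2\beta+2k-1)} .$$
*If $\beta\ge2$, the same bound holds for the convex domains in $\Sigma_k$.*

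*Proof. The hypotheses.* Put the origin at the center of $K$, and let $D_0$ be the disk of radius $r_0=1/10$ around it. Let $G_*\ne D_0$ be a smooth domain that is $C^2$-close to $D_0$ and coincides with it outside the sector $|\arg x-\pi/2|<\pi/8$. It has positive curvature and no rotational symmetry.

For $gx=R_\vartheta x+s$ put $|g|=|\vartheta|+|s|$. All domains $G\in\Sigma_2$ close to $G_*$ satisfy
$$d_H(gG,G)\ge c|g| .\tag{4.1}$$
This is clear for large $|g|$, and follows from compactness for $|g|$ bounded and away from zero. For small $|g|$, the distance from $gz$ to $\partial G$ is $|\nu(z)\cdot(gz-z)|+o(|g|)$ for $z\in\partial G$. No non-zero infinitesimal motion is everywhere tangent to $\partial G_*$, since this curve is not a circle. This proves (4.1).

Put $\delta=\delta_N$ and $\eta=c_0\delta^\beta$, with $c_0$ small. Take a smooth even function $\psi$ supported in $[-1,1]$, with $\psi(0)=1$ and $\int\psi=0$. Choose $M\asymp1/\delta$ angles $\alpha_l\in[-\pi/8,\pi/8]$ that are at least $3\delta$ apart. Obtain $G_l$ from $G_*$ by adding $\eta\psi((\alpha-\alpha_l)/\delta)$ to the squared polar radius at the angle $\alpha$. These domains belong to $\Sigma_k$. They are convex if $\beta\ge2$.

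The domains $G_*,G_1,\dots,G_M$ are $c\eta$-separated in $d$. Indeed, by (4.1), a motion that brings one of them within $\eta$ of another has $|g|\le C\eta$. Such a motion changes the polar radius by a function whose oscillation over the support of a bump is $o(\eta)$. The bump itself oscillates by at least $c\eta$.

*The nuisance parameters.* Put $\sigma^2=1/(\varepsilon_N\sqrt N)\le b^2$. Let $\theta_j''=0$ and $\theta_j'=\pm\sigma$ with independent fair signs, so that $\theta\in\Theta(\varepsilon_N)$. Let the $g_j$ be independent shifts with a smooth radial density supported in $|s|\le s_0$, where $s_0$ is small. For $k=3$, precede each shift by an independent uniform rotation about the origin.

With respect to the law $\mathbb P_0$ of pure noise, one channel then has the density
$$p_G=e^{-\sigma^2|G|/2}\,\mathbb E_g\cosh\Big(\sigma\int_{gG}dY\Big)\ge e^{-b^2/2} .$$
Moreover, $\mathbb E_0\,p_Gp_{G'}=\mathbb E\cosh(\sigma^2|g_1G\cap g_2G'|)$. Define $Tu(x_1,\dots,x_n)=\mathbb E_g\,u(g^{-1}x_1,\dots,g^{-1}x_n)$, and put $f=\mathbf 1_{G_*}$ and $f_l=\mathbf 1_{G_l}$. Expanding the hyperbolic cosine gives
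$$\mathrm{KL}(p_{G_l},p_{G_*})\le\mathbb E_0\frac{(p_{G_l}-p_{G_*})^2}{p_{G_*}}\le e^{b^2/2}\sum_{n=2,4,\dots}\frac{\sigma^{2n}}{n!}\big\|T(f_l^{\otimes n}-f^{\otimes n})\big\|_2^2 .\tag{4.2}$$

**Lemma 4.1.** *For all $n\ge2$ and all $l$,*
$$\big\|T(f_l^{\otimes n}-f^{\otimes n})\big\|_2^2\le Cn^4\eta^2\delta^{2k-1}.$$

The divergence for $N$ channels is therefore at most
$$CN\sigma^4\eta^2\delta^{2k-1}=Cc_0^2\,\varepsilon_N^{-2}\delta_N^{2\beta+2k-1}=Cc_0^2\,\ell_N .$$
For small $c_0$ this is less than $\frac1{10}\log M$. We now use the following result [19, Theorem 2.5]. If $M+1\ge3$ hypotheses are $2r$-separated and their divergences from one of them are at most $\frac1{10}\log M$, then under some hypothesis any estimator errs by at least $r$ with probability bounded away from zero. The supremum over the nuisance parameters dominates their average, so $R_N\ge c\eta$. □

**Remark 4.1.** If $\varepsilon_N$ stays bounded away from zero, the same computation with two hypotheses and a small fixed $\delta$ excludes consistency. With Theorem 3.2, this shows that for convex domains with $\beta\ge2$, unknown shifts do not move the consistency threshold $\|\Delta\theta\|^2\gg\sqrt N$ of the registered model.

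**Remark 4.2.** For $k=3$, Theorem 3.1 fails without the asymmetry condition. Take a non-circular ellipse centered at the origin, and put two bumps of width $\delta$ and height $\eta=c_0\delta^\beta$ on it in the first quadrant. Form a second domain by moving one bump to its antipodal position.

These two domains are $c\eta$-separated. Indeed, a motion that nearly matches them is within $C\eta$ of the identity or of the half-turn, and in either case a bump is left unmatched. Expand both around the ellipse by (5.3) below. The linear terms coincide after $T$ is applied, since the ellipse and the prior are invariant under the half-turn. By (4.2) and (5.4), the divergence per channel is $O((\eta\delta)^3)$. At a fixed contrast the risk is thus at least $cN^{-\beta/(3\beta+3)}$, which exceeds the rate of Theorem 3.1 for every $\beta>2$.

**Remark 4.3.** We do not determine the rate for $\beta\le k-1$. Nor do we determine it at weak contrast when the domain is non-convex or rotations are present. The estimator depends on the class through compactness arguments, and no claim is made about its computational cost.

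## 5 Appendix

*Proof. (Lemma 3.1)* The kernel $h^\circ$ has zero integral in each variable, so the background $\theta_j''$ drops out. Substituting (2.1) gives
$$I_j(h)=\Delta\theta_j^m\int_{(g_jG)^m}h+X_j .$$
Here $X_j$ is a sum of Wiener–Itô integrals of orders $1,\dots,m$ with respect to $W_j$, and $\|X_j\|_2\le C\|h\|$. For $q\ge2$, hypercontractivity [11, Chapter 5] gives $\|X_j\|_q\le Cq^{m/2}\|h\|$. For independent centered variables, Rosenthal's inequality in the form of [17] states that
$$\Big\|\sum X_j\Big\|_q\le C\sqrt q\Big(\sum\|X_j\|_2^2\Big)^{1/2}+Cq\Big(\sum\|X_j\|_q^q\Big)^{1/q}.$$
Take $q=4\ell_N$, which lies between $4$ and $C\log N$. The right-hand side is then at most $C\sqrt{N\ell_N}\|h\|$. By Markov's inequality, $|\sum X_j|\le C\sqrt{N\ell_N}\|h\|$ with probability at least $1-\varepsilon_N^4$.

Apply this to $h$ and to $1$. The denominator of $\hat h$ is then $\lambda_J|G|^m(1+o(1))$. Since $|\langle h\rangle|\le C\|h\|$, the error of the ratio is at most $C\lambda_J^{-1}\sqrt{N\ell_N}\|h\|$. □

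*Proof. (Lemma 3.2)* For $k=2$, each $\mu_{rs}$ is the average of an invariant polynomial kernel. For $k=3$, so are $|\zeta|^2$ and $\mu_{rs}\bar\zeta^{\,r-s}$ for $r\ge s$. In the standard position,
$$\mu_{rs}=\mu_{rs}\bar\zeta^{\,r-s}/|\zeta|^{r-s},\qquad\mu_{sr}=\bar\mu_{rs}.$$
Thus the moments of a standard domain are functions of invariant averages, and these functions are Lipschitz near $G_*$. Moments determine a compactly supported measure, and $G_*$ is arbitrary. This proves (a).

For (b), let $d_H(G,gG')=d(G,G')$. The centroid of $gG'$ and, for $k=3$, the difference $\zeta(gG')-\zeta(G)$ are $O(d(G,G'))$. Hence $g$ is within $Cd(G,G')$ of the identity. Apply this first to the pairs $(G_*,G)$ and $(G_*,G')$, and then to $(G,G')$.

For (c), every function in $\mathcal E$ is uniformly within $\gamma$ of one of finitely many polynomials. Also,
$$\big\|\mathbf 1_G/|G|-\mathbf 1_{G'}/|G'|\big\|_1\le C\eta .$$
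So the difference of the mean values of $\psi$ over $G$ and over $G'$ is negligible, uniformly in $\psi\in\mathcal E$. Apply this to a non-negative bump supported in a disk that lies inside all domains close to $G_*$. It follows that $1/|G|-1/|G'|$ is negligible, and (c) follows. □

*Proof. (Lemma 3.3)* Put $\omega(z)=\nu(z)$ for $k=2$, and $\omega(z)=(\nu(z),(z-z_0)\times\nu(z))\in\mathbb R^3$ for $k=3$. We choose the $z_i$ so that $\omega(z_0),\dots,\omega(z_{k-1})$ are linearly independent. For $k=2$ this is clearly possible.

For $k=3$ we also require $z_1,z_2\in U$, where $U$ is the set of boundary points whose normal line misses $z_0$. This set is open and contains a punctured neighborhood of $z_0$. Suppose that no such pair exists. Then the vectors $\omega(z)$, $z\in U\cup\{z_0\}$, lie in a plane, so some non-zero infinitesimal motion is tangent to $\partial G_*$ at all these points. The component of $z_0$ in $U\cup\{z_0\}$ is therefore an arc of a line or of a circle.

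This arc has endpoints, since a boundary point farthest from $z_0$ is not in $U$. The normal lines at the endpoints pass through $z_0$. This is impossible on a line. On a circle it forces both endpoints to be the antipode of $z_0$, so that $\partial G_*$ is a circle. That is excluded in $\Sigma_3$.

For $k=2$, let $\tau_0$ be the boundary function of $G_0$ at $z_1$, and put $\Phi(u,v)=v-\tau_0(u)$ in the coordinates at $z_1$. Define
$$F=\Phi(p+x_1-x_0),\qquad V_1=\nu(z_1)\cdot\nabla_{x_1},\qquad V_0=-\nu(z_1)\cdot\nabla_{x_0}.$$

For $k=3$, since $z_i\in U$, the curve $\partial G_0$ is given near $z_i$ by $\arg(x-p)=\alpha_i(|x-p|)$, with $\alpha_i$ bounded in $C^\beta$. Define
$$F=\Phi_2(x_2-x_0)-\Phi_1(x_1-x_0),\qquad\Phi_i(y)=\arg y-\alpha_i(|y|).$$
For $i=1,2$, let $V_i$ be $(-1)^i$ times the generator of the rotations of $x_i$ about $x_0$. It is transversal to the boundary because $z_i\in U$. Let $V_0=\nabla_{x_0}F/|\nabla_{x_0}F|^2$, which is well defined once (iii) is proved. Properties (i) and (ii) follow from these formulas.

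By continuity, it suffices to check (iii) for $G_0=G_*$, $p=z_0$ and $x=z$. There $\nabla_{x_i}F=\lambda_i\nu(z_i)$ with $\lambda_i\ne0$ for $i\ge1$. If (iii) failed, we would also have $\nabla_{x_0}F=\lambda_0\nu(z_0)$. Differentiating $F(gz)=F(z)$ at the identity would then give $\sum\lambda_i\omega(z_i)=0$, a contradiction. □

*Proof. (Lemma 3.4)* Take a finite $r$-net of $\partial G_*$. In the disk of radius $r$ around each of its points, choose a smooth function with zero total integral and non-zero integral over $G_*$. List each function twice. Then $w_G\ge0$, and $w_G\ge c$ near the identity for $G$ close to $G_*$.

Suppose that $w_G(g)\ne0$ and $d_H(G,G_*)\le r$. Then $g\,\partial G$ meets every one of the disks, so $\partial G_*$ lies within $3r$ of $g\,\partial G_*$. Such motions $g$ are bounded. As $r\to0$, each of their limit points satisfies $\partial G_*\subset g\,\partial G_*$. Both sets are Jordan curves, so they coincide and $g$ is the identity. Hence all such $g$ lie in $\mathcal O$ when $r$ is small. □

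*Proof. (Lemma 3.5) The reference variables.* Let $E_0,\dots,E_{k-1}$ be domains close to $G_*$, and let $i\ge1$. Put
$$R_i(x_i)=\int_{\prod_{j\ne i}E_j}\rho\,\kappa_\delta^{(k-1)}(F).$$
We claim that
$$\|R_i\|_{C^{\beta_0}}\le C\|\rho\|_{C^3}\quad\text{uniformly in }\delta.\tag{5.1}$$
Since $V_jF=1$, for a smooth function $A$ and an amplitude $\xi$ supported in $B$ we have
$$\int_{E_j}\xi A'(F)\,dx_j=\int_{\partial E_j}\xi\,(V_j\cdot\nu)A(F)-\int_{E_j}\operatorname{div}_{x_j}(\xi V_j)A(F)\,dx_j .\tag{5.2}$$
Apply (5.2) once in each of the $k-1$ variables of integration, taking $x_0$ last. The result is a sum of integrals of $\xi\kappa_\delta(F)$, in which each $x_j$ runs over $E_j$ or $\partial E_j$. As a function of $(x_0,x_i)$, each amplitude has $C^{\beta_0}$ norm at most $C\|\rho\|_{C^3}$.

Write $x_0=(u,\tau(u)+v)$, with $v\le0$ on $E_0$ and $v=0$ on $\partial E_0$. By (iii), we may replace $u$ by the variable $t=F$. The inverse map is Lipschitz in $x_i$, and its Jacobian is bounded in $C^{\beta_0}$. The bandwidth now enters only through the probability measure $\kappa_\delta(t)dt$. This proves (5.1), and hence (a).

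Now put $\phi=\mathbf 1_{G'}-\mathbf 1_G$. In $\Lambda(\rho,G')$, replace $G'$ by $G$ in the variables $x_1,\dots,x_{k-1}$, one at a time. Each replacement changes the value by some $\int R_i\phi$, which is negligible by (5.1) and Lemma 3.2(c). It remains to study
$$\int\phi(x_0)\int_{G^{k-1}}\rho\,\kappa_\delta^{(k-1)}(F).$$
Apply (5.2) in $x_1,\dots,x_{k-1}$. The term with all these variables on the boundary is
$$\mathcal M=\int_{(\partial G)^{k-1}}\int\phi(x_0)\,\rho\prod_{i\ge1}(V_i\cdot\nu)\,\kappa_\delta(F)\,dx_0 .$$

*The other terms.* In each of them some $x_i$, $i\ge1$, runs over $G$. Apply (5.2) once more in that variable. We get integrals, over $x_1,\dots,x_{k-1}$ and with bounded total mass, of
$$\int\phi(x_0)\,\xi\,\bar\kappa_\delta(F)\,dx_0 .$$
Here $\bar\kappa_\delta$ is the distribution function of $\kappa_\delta$, and $\xi$ is uniformly bounded and Lipschitz in $x_0$.

Given $\gamma>0$, replace $\bar\kappa_\delta$ by $\bar\kappa_{\max(\delta,\gamma)}$. The integrand changes only on $\{x_0\in G\triangle G':|F|\le\gamma\}$, and by (iii) this set has area at most $C\gamma\eta$. After the replacement, the functions multiplying $\phi$ are Lipschitz with a constant that depends only on $\gamma$. By Lemma 3.2(c), these terms are negligible.

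*The main term.* Let $\tau$ and $\tau+e$ be the boundary functions of $G$ and $G'$ at $z_0$, and let $u_p$ be the first coordinate of $p$. Then $\|e\|_\infty\le C\eta\le C\delta$, and $|e|\ge\eta$ at some point within $C\delta$ of $u_p$. The interpolation inequality for Hölder norms gives
$$\|e'\|_\infty\le C\|e\|_\infty^{1-1/\beta}\|e\|_{C^\beta}^{1/\beta}\le C\eta^{1-1/\beta}.$$
So for any given $C_2$, if $C_1$ is large, $e$ has constant sign and $|e|\ge\eta/2$ on $|u-u_p|\le C_2\delta$.

Let $x_1,\dots,x_{k-1}\in\partial G$ and $x_0=(u,\tau(u)+v)$ with $|v|\le C\eta$. By (i), $|F|\le C\delta$ at $u=u_p$. By (iii), for a suitable $C_2$, the function $F$ runs through all of $[-\delta,\delta]$ while $|u-u_p|\le C_2\delta$, and it takes such values only there. The integrand of $\mathcal M$ therefore has constant sign, and $\int\kappa_\delta(F)\,du\ge c$ for each $v$.

Restrict $x_1,\dots,x_{k-1}$ to the fixed neighborhood where $\rho\ge c$. Restrict $v$ to $0\le v\operatorname{sign}e\le\eta/2$. This gives $|\mathcal M|\ge c\eta$. □

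*Proof. (Lemma 3.6)* Put $\nu_1=\nu(z_1)$. The function
$$t\mapsto\int Q(x,x+t)\mathbf 1_G(x)\mathbf 1_G(x+t)\,dx$$
is bounded and Lipschitz, with constant $C\|Q\|_{C^1}$. One integration by parts in $t$ along $\nu_1$ gives the first bound.

Call $x\in\partial G_*$ critical if $\nu(x)=\pm\nu_1$. By convexity, the critical points lie on the two support lines orthogonal to $\nu_1$. The point $z_1$ lies on one of them, and $z_0$ lies strictly between them. Hence no two critical points differ by $z_1-z_0$.

The critical set is compact. So if the support of $\chi_0$ is small, we can write $Q=Q_0+Q_1$ on the support of $\chi_0(x_1-x_0)$, where $\|Q_i\|_{C^1}\le C\|Q\|_{C^1}$ and $Q_i$ vanishes for $x_i$ in a fixed neighborhood of the critical set. Shrink the support further, so that $\nabla\Phi$ is close to $\nu_1$ on it. Then, on the support of $Q_0h_p^*$, the level curves of $x_0\mapsto F$ cross $\partial G$ and $\partial G'$ at angles bounded away from zero.

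In $\int_{G^2}Q_0h_p^*$, replace $G$ by $G'$ in one variable at a time.

- For the replacement in $x_0$, apply (5.2) in $x_1$. For each fixed $x_1$, transversality bounds the integral of $\kappa_\delta(F)$ over the relevant part of $G\triangle G'$ by $C\eta$.
- For the replacement in $x_1$, apply (5.2) in $x_0$. Transversality bounds the inner integral by $C\|Q\|_{C^1}$, and $|G\triangle G'|\le C\eta$.

Both changes are at most $C\|Q\|_{C^1}\eta$. The term $Q_1$ is treated in the same way with the variables exchanged. □

*Proof. (Lemma 4.1)* Put $\phi=f_l-f$ and $z_l=r_0e^{i\alpha_l}$, and let $e$ be the unit tangent to $\partial D_0$ at $z_l$. On the support of $\phi$ we have $|x-z_l|\le C\delta$ and $\big||x|-r_0\big|\le C\eta$. Also,
$$\|\phi\|_1\le C\eta\delta,\qquad\int\phi=0,\qquad\int(x\cdot e)\,\phi(x)\,dx=0 .$$
For a function $u$ put $A_u(g)=\int u(x)u(gx)\,dx$. Then
$$\|T(u_1\otimes\dots\otimes u_n)\|_2^2=\mathbb E\prod_iA_{u_i}(g),\qquad g=g_1^{-1}g_2 .$$
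Write $gx=R_\vartheta x+s$. The shift $s$ has a smooth radial density $q(|s|)$ supported in $|s|\le2s_0$. For $k=3$, the angle $\vartheta$ is uniform and independent of $s$.

*The case $k=2$.* We have
$$f_l^{\otimes n}-f^{\otimes n}=\sum_{i=1}^nf_l^{\otimes(i-1)}\otimes\phi\otimes f^{\otimes(n-i)}.$$
The function $A_\phi(s)$ is supported in $|s|\le C\delta$, has zero integral, and has $L^1$ norm at most $\|\phi\|_1^2$. The function $qA_{f_l}^{i-1}A_f^{n-i}$ is Lipschitz with constant $Cn$. So the image of each term under $T$ has squared norm at most $Cn\delta(\eta\delta)^2$, which proves the bound.

*The case $k=3$.* Let Sym denote symmetrization. It commutes with $T$ and does not increase the norm. By Taylor's formula,
$$f_l^{\otimes n}-f^{\otimes n}=n\operatorname{Sym}\big(\phi\otimes f^{\otimes(n-1)}\big)+n(n-1)\int_0^1(1-t)\operatorname{Sym}\big(\phi^{\otimes2}\otimes(f+t\phi)^{\otimes(n-2)}\big)dt .\tag{5.3}$$
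The image of the remainder under $T$ has squared norm at most
$$n^4\,\mathbb EA_\phi^2\le n^4\sup|A_\phi|\;\mathbb E|A_\phi|\le Cn^4\|\phi\|_1^3\le Cn^4(\eta\delta)^3 .\tag{5.4}$$
This is $O(n^4\eta^2\delta^5)$, since $\eta\le\delta^2$.

For the linear term, put $\Gamma(g)=|G_*\triangle gG_*|$ and $\Psi(t)=(|G_*|-t/2)^{n-1}$. Then
$$\mathbb E\,A_\phi A_f^{n-1}=\iint\phi(x)\phi(y)H(x,y)\,dx\,dy,\qquad H(x,y)=\frac1{2\pi}\int_{-\pi}^{\pi}q(|s|)\,\Psi(\Gamma(g))\,d\vartheta .$$
In the last integral, $g$ is the motion with angle $\vartheta$ that takes $x$ to $y$, so $s=y-R_\vartheta x$. We show that for $x,y\in\operatorname{supp}\phi$,
$$H(x,y)=a_0+a_1(|x|+|y|)+a_2\big((y-x)\cdot e\big)^2+O(n^2\delta^3),\tag{5.5}$$
with $a_0,a_1,a_2$ independent of $x$ and $y$. The explicit terms integrate to zero against $\phi\otimes\phi$. Hence (5.5) gives $\mathbb E\,A_\phi A_f^{n-1}\le Cn^2\eta^2\delta^5$, and the lemma follows.

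Let $H_0$ be defined like $H$, with $\Gamma(g)$ replaced by $\Gamma_0(|s|)=|D_0\triangle(D_0+s)|$. The function $\Gamma_0$ is smooth on $[0,2s_0]$, so $q\,\Psi(\Gamma_0)$ has $C^2$ norm $O(n^2)$. After a shift of the variable $\vartheta$,
$$|s|^2=(|x|-|y|)^2+\lambda^2,\qquad\lambda=2\sqrt{|x||y|}\,|\sin(\vartheta/2)| .$$
Thus $0\le|s|-\lambda\le C\min(\eta,\eta^2/\lambda)$. Replacing $|s|$ by $\lambda$ changes $H_0$ by $O(n^2\eta^2\log(1/\eta))=O(n^2\delta^3)$. What remains is a symmetric $C^2$ function of $(|x|,|y|)$, which is affine up to $O(n^2\eta^2)$. This accounts for $a_0$ and $a_1$.

Next we show that
$$\Gamma(g)=\Gamma_0(|s|)\qquad\text{if }|s|\le2s_0\text{ and }|\vartheta|\ge C_3\delta ,\tag{5.6}$$
where $C_3$ is large. The condition on $s$ makes $\vartheta$ small. Outside the sector $\mathcal S=\{|\arg z-\pi/2|\le\pi/4\}$ we therefore have $G_*=D_0$ and $gG_*=gD_0$.

Near $\mathcal S$, on either $\partial D_0$ or $\partial G_*$,
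$$\nu(z)\cdot(gz-z)=\vartheta\,(z-z_l)\times\nu(z)+O(\delta+\vartheta^2).$$
Since $|\alpha_l|\le\pi/8$, the cross product has one sign there and is bounded away from zero. So within $\mathcal S$ one of $G_*$ and $gG_*$ contains the other, and the same holds for $D_0$ and $gD_0$. As $g$ preserves area,
$$|\mathcal S\cap(G_*\triangle gG_*)|=\big|\,|G_*\setminus\mathcal S|-|gG_*\setminus\mathcal S|\,\big|=|\mathcal S\cap(D_0\triangle gD_0)| .$$
This proves (5.6).

Finally, let $|\vartheta|\le C_3\delta$ and put $u=(y-x)\cdot e$. Then $gz-z=X(z)+O(\delta^2)$, where $X(z)=ue+\vartheta(z-z_l)^\perp$. The polar radii of $gG_*$ and $gD_0$ are smooth in $g$, so a first-order expansion gives
$$\Gamma(g)-\Gamma_0(|s|)=\mathcal B(\vartheta,u)+O(\delta^2),\qquad\mathcal B(\vartheta,u)=\int_{\partial G_*}|\nu\cdot X|-\int_{\partial D_0}|\nu\cdot X| .$$
Clearly $\mathcal B(t\vartheta,tu)=|t|\mathcal B(\vartheta,u)$ for real $t$. Also, $\mathcal B=0$ when $|\vartheta|\ge C|u|$. Indeed, $\nu\cdot X$ then has constant sign in $\mathcal S$, and the divergence-free field $X$ has the same flux through two arcs with common endpoints.

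For large $C_3$ it follows that $\int_{|\vartheta|\le C_3\delta}\mathcal B\,d\vartheta$ is a constant multiple of $u^2$. On this range of $\vartheta$,
$$q(|s|)\big[\Psi(\Gamma)-\Psi(\Gamma_0)\big]=q(0)\Psi'(0)\,\mathcal B(\vartheta,u)+O(n^2\delta^2).$$
Together with (5.6), this gives $H-H_0=a_2u^2+O(n^2\delta^3)$, and (5.5) is proved. □
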